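# A Converse to the Discrepancy Bound for Threshold Logic under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function that correlates with a linear threshold ($LT$) element, or with a multiple threshold ($LTM$) element, has large discrepancy however its variables are split between two parties. We prove a converse for independent inputs. Let $f$ be bounded by 1, and let $\delta$ be its mean discrepancy under a random split.

There are three main results. (i) On any finite product probability space, $f$ has correlation $\Omega(\delta^{32})$ with a unit-norm function of degree $O(\log(2/\delta))$ multiplied by a product of univariate phases. The constants are absolute. This is an inverse theorem for the swap norm with polynomial bounds. (ii) On $n$ independent bits, a real $f$ has correlation $n^{-O(\log(2/\delta))}$ with a single $LT$ element whose weights are below $2n$. The exponent is optimal up to a constant factor for $\delta\ge 2^{-\sqrt n}$. (iii) Under product distributions we characterize, up to quasi-polynomial bounds, the total output weight that a sum of $LTM$ elements needs in order to approximate a function. In particular, a Boolean function with $c$-bit protocols under a random split is approximated by a majority of $n^{O(c)}$ small-weight $LT$ elements, with any fixed additional error. Result (ii) fails without independence, and for randomized protocols the approximation in (iii) cannot be made exact.

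Category : Theory, Complexity Theory.

## 1 Introduction

Which functions can a single layer of neurons detect? In the Boolean setting the neuron is the $LT$ element, which compares a weighted sum with a threshold. Bohossian and Bruck [Bohossian 96] studied the stronger $LTM$ element, which may use polynomially many thresholds.

The standard limitations of both elements come from splitting the variables into two sets. The entropy bound of [Bohossian 96] counts the distinct rows of the resulting matrix. The depth-two lower bounds of [Hajnal 93] and [Nisan 93] use its discrepancy: if one split has no biased rectangle, then no element correlates with the function. These are necessary conditions. It is not clear that they are sufficient, because the rectangles belonging to different splits may be unrelated sets of arbitrary complexity, and nothing in their definition refers to a weighted sum.

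Two earlier results go in the converse direction. Szegedy [Szegedy 93] showed that functions with *constant* deterministic communication under every split are computed by programs over commutative monoids. The closest work is that of Bhangale, Khot, Liu and Minzer [Bhangale 24]. They introduced the swap norm, whose fourth power we denote by $\beta$, and showed that a bounded function with large swap norm correlates with a low-degree function times a product function. Their bounds on the degree and on the reciprocal of the correlation are exponential in a power of $1/\beta$. Polynomial-size circuits lead to $\beta=1/\mathrm{poly}(n)$, where such bounds give nothing. The quantity $\beta$ is also the acceptance probability of the quantum product test, which [Harrow 13] analyzes for $\beta$ close to 1.

We obtain the following results, all under product distributions:

- We prove an inverse theorem for the swap norm with correlation polynomial in $\beta$ and degree logarithmic in $1/\beta$. Neither bound depends on the number of variables or on their alphabets.
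- We deduce that, up to quasi-polynomial bounds, a function correlates with a threshold element if and only if it has large discrepancy under a random split. A quasi-polynomial loss is unavoidable.
- We characterize, again up to quasi-polynomial bounds, approximation by a weighted sum of $LTM$ elements with bounded output weights. This turns arbitrary two-way protocols into approximating depth-two circuits.

These results provide a spectral analysis of $LTM$, a direction proposed at the end of [Bohossian 96].

### 1.1 Definitions and Examples

Boolean functions have inputs in $\{0,1\}^n$ and outputs in $\{-1,1\}$. We put $sgn(0)=1$ and assume $n\ge2$.

**Definition 1** *(LT and LTM)*
An $LT$ gate is a function $sgn(w_0+\sum_i w_ix_i)$ with integer weights. It is *small* if $|w_i|<2n$ for $1\le i\le n$. An $LTM$ gate with $q$ transitions is a function $h(\sum_i w_ix_i)$, where $h:\mathbb Z\to\{-1,1\}$ changes value at most $q$ times. In the class $LTM$, $q$ is polynomial in $n$.

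The negative of a small gate is small. There are at most $2^{n^2}$ $LT$ functions of $n$ variables [Muroga 71].

The remaining notions are defined on any finite set $\Omega=\Omega_1\times\dots\times\Omega_n$ with a product distribution $\mu$. We assume that all points have positive probability. Norms and the inner product $\langle f,g\rangle=\mathbf E f\bar g$ refer to $\mu$. The symbol $\mathbf E_S$ denotes the average over all subsets $S$ of $\{1,\dots,n\}$.

**Definition 2** *(Discrepancy)*
An $S$-rectangle is a function $a(x_S)b(x_{S^c})$, where $a$ and $b$ take values in $\{0,1\}$. Let $disc_S(f)$ be the maximum of $|\langle f,r\rangle|$ over $S$-rectangles $r$, and let $\delta(f)=\mathbf E_S\,disc_S(f)$.

**Definition 3** *(Swap Norm)*
Arrange the numbers $f(x)\sqrt{\mu(x)}$ in a matrix with rows $x_S$ and columns $x_{S^c}$. Let $\sigma_{S,1}\ge\sigma_{S,2}\ge\dots$ be its singular values. The *trace norm* is $\tau_S(f)=\sum_j\sigma_{S,j}$. The fourth power of the *swap norm* is

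$$\beta(f)=\mathbf E_S\sum_j\sigma_{S,j}^4=\mathbf E_S\,\mathbf E_{x,y}\;f(x)f(y)\,\overline{f(x_S,y_{S^c})\,f(y_S,x_{S^c})},$$

where $x$ and $y$ are drawn independently from $\mu$.

A rectangle has trace norm at most 1, and $|\langle f,g\rangle|\le\sigma_{S,1}(f)\,\tau_S(g)$. Therefore

$$\delta(f)\le\mathbf E_S\,\sigma_{S,1}(f)\le\beta(f)^{1/4}\le\|f\|_2. \tag{1}$$

**Definition 4** *(Phase, Degree and Stability)*
A *phase* is a function $P(x)=\prod_iP_i(x_i)$ with $|P_i|=1$ everywhere. Splitting each $L^2(\Omega_i)$ into constants and functions of mean zero gives the orthogonal decomposition $g=\sum_Tg_T$. Here $g_T$ depends only on $x_T$ and has mean zero in each of those variables. The *degree* of $g$ is the largest $|T|$ with $g_T\ne0$. Its *noise stability* is

$$Stab_\rho(g)=\sum_T\rho^{|T|}\|g_T\|_2^2 .$$

A random $S$ contains $T$ with probability $2^{-|T|}$, so

$$Stab_{1/2}(g)=\mathbf E_S\,\|\mathbf E[g\mid x_S]\|_2^2. \tag{2}$$

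On the Boolean cube a phase is a constant times $\exp(\mathrm i\sum_j\theta_jx_j)$, a periodic function of one weighted sum. The next two examples use the uniform distribution.

**Example 1** *(Parities Are Not Enough)*
Let $f(x)=1$ exactly when $|x|$ is 0 or 1 modulo 4. This $LTM$ gate is the real part of $(1-\mathrm i)\,\mathrm i^{|x|}$. Its correlation with each parity is at most $2^{(1-n)/2}$. Its correlation with the phase $\mathrm i^{|x|}$ is $1/\sqrt2$, so $\beta(f)\ge1/4$.

**Example 2** *(Inner Product)*
Let $f$ be the inner product modulo 2 on $n/2$ pairs of variables. Each pair is separated by $S$ with probability $1/2$, and each separated pair halves $\sum_j\sigma_{S,j}^4$. Thus $\beta(f)=(3/4)^{n/2}$.

### 1.2 Organization

Section 2 proves the inverse theorem, derives the relation between discrepancy and threshold gates, and gives functions showing the limits of that relation. Section 3 applies it to layers of gates and to protocols. Section 4 lists open problems.

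## 2 Classification by Discrepancy

We begin with the general theorem. We then specialize it to threshold gates, and finish with the separations.

### 2.1 The Inverse Theorem

**Theorem 5** *(Large Swap Norm implies a Phase)*
Let $f$ be a nonzero complex function on a finite product probability space, with $|f|\le1$, and let $\beta=\beta(f)$. Then

$$\beta^{16}\ \le\ \max_P\,Stab_{31/32}(f\bar P)\ \le\ \beta^{1/44},$$

where $P$ ranges over phases. Moreover, there are a phase $P$ and a function $Q$ of degree at most $512\ln(2/\beta)$ such that

$$\|Q\|_2=1\qquad\text{and}\qquad|\langle f,QP\rangle|\ge\beta^8/\sqrt2 .$$

The proof draws a random product vector, weighted by a power of its inner product with $f$. Given all its other factors, each factor of this vector has a distribution that we know exactly, up to a rotation. This lets us bound the dependence among the factors by $O(\ln(1/\beta))$. We then replace their joint distribution by a product distribution.

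For a random variable $U$ with a bounded density $\nu$ relative to a probability measure, let $H(U)=-\mathbf E\ln\nu(U)$. This entropy is finite, obeys the chain rule, and does not increase under conditioning. The *dual total correlation* [Han 78] of $U=(U_1,\dots,U_n)$ is

$$D=H(U)-\sum_iH(U_i\mid U_{-i}),$$

where $U_{-i}$ omits $U_i$. The chain rule gives $D\ge0$.

Austin [Austin 20] showed that a measure with small $D$ is close, in transportation distance, to a mixture of product measures. We need a multiplicative estimate that does not depend on $n$. The first step below is the familiar conditioning argument, as used in [Raghavendra 12].

**Lemma 6** *(Overlap with a Product Density)*
Let $\nu$ be a bounded density on a product of $n$ probability spaces, with dual total correlation $D$. For every $0<s<1$ there is a product density $\pi=\prod_i\pi_i$ with

$$\int\nu^s\pi^{1-s}\ \ge\ e^{-(3-s)D}.$$

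**Proof :** Let $U$ have density $\nu$. Let $h_j$ be the average of $H(U_i\mid U_T)$ over pairs $(i,T)$ with $i\notin T$ and $|T|=j-1$. Then

$$h_1\ge\dots\ge h_n,\qquad\sum_jh_j=H(U),\qquad nh_n=H(U)-D.$$

The numbers $h_j-h_n$ are nonnegative, nonincreasing and sum to $D$. Hence $h_j-h_n\le D/j$.

For a partition of the coordinates into sets $A$ and $B$ of sizes $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$, put

$$\Gamma=\sum_{i\in A}H(U_i\mid U_B)+\sum_{i\in B}H(U_i\mid U_A).$$

The average of $\Gamma$ over these partitions is $ah_{b+1}+bh_{a+1}\le nh_n+2D$. Fix a partition with

$$\Gamma\le H(U)+D. \tag{3}$$

The chain rule gives $H(U_A\mid U_B)\ge\sum_{i\in A}H(U_i\mid U_{-i})$, and likewise for $B$. So the mutual information of the two halves satisfies

$$I(U_A;U_B)=H(U)-H(U_A\mid U_B)-H(U_B\mid U_A)\le D. \tag{4}$$

We use the letter $\nu$ for marginal and conditional densities as well. For each point $v$ with $\nu(v_A)\nu(v_B)>0$, define a product density in $u$ by

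$$\pi_v(u)=\prod_{i\in A}\nu(u_i\mid v_B)\prod_{i\in B}\nu(u_i\mid v_A).$$

The following integral is an average, over $v$, of the overlaps $\int\nu^s\pi_v^{1-s}$:

$$\Theta=\iint\nu(v_A)\,\nu(v_B)\,\nu(u)^s\,\pi_v(u)^{1-s}\,du\,dv .$$

Compare its integrand with the probability density

$$J(u,v)=\nu(u)\,\nu(v_A\mid u_B)\,\nu(v_B\mid u_A).$$

Under $J$, each of $u$, $(v_A,u_B)$ and $(u_A,v_B)$ has density $\nu$. Jensen's inequality gives

$$\begin{aligned}\ln\Theta&\ge\mathbf E_J\left[\ln\frac{\nu(v_A)}{\nu(v_A\mid u_B)}+\ln\frac{\nu(v_B)}{\nu(v_B\mid u_A)}+(1-s)\ln\frac{\pi_v(u)}{\nu(u)}\right]\\&=-2I(U_A;U_B)+(1-s)\big(H(U)-\Gamma\big).\end{aligned}$$

By (3) and (4) this is at least $-(3-s)D$. Some $\pi_v$ has overlap at least $\Theta$. □

For a unit vector $\phi$, let $\Pi_\phi$ be the orthogonal projection onto its span. We write $M\preceq N$ when $N-M$ is positive semidefinite. If $0\preceq M_i\preceq N_i$ for all $i$, then $\bigotimes_iM_i\preceq\bigotimes_iN_i$.

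The next lemma does not assume boundedness. The device of differentiating moments over a sphere to obtain an entropy comes from the study of the Wehrl entropy [Lieb 78], [Carlen 91].

**Lemma 7** *(Large Swap Norm implies a Product Vector)*
Let $\psi\in L^2(\Omega)$ have norm 1. There are unit vectors $\phi_i\in L^2(\Omega_i)$ such that the operators $N_i=\frac{15}{16}\,\mathrm{Id}+\frac1{16}\Pi_{\phi_i}$ satisfy

$$\Big\langle\Big(\bigotimes_iN_i\Big)\psi,\psi\Big\rangle\ge\beta(\psi)^8 .$$

**Proof :** Put $k=\ln(1/\beta(\psi))$. Choose $u_i$ uniformly from the unit sphere of the complex space $L^2(\Omega_i)$, independently for each $i$. Expectations and densities below refer to this choice. For $t\ge1$ define

$$F(u)=\langle\psi,u_1\otimes\dots\otimes u_n\rangle,\qquad Z(t)=\mathbf E|F|^{2t},\qquad m_i(t)=\mathbf E|\langle\chi,u_i\rangle|^{2t}.$$

Here $\chi$ is any unit vector. By unitary invariance, $m_i$ does not depend on it. Consider the smooth function

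$$G(t)=\ln Z(t)-\sum_i\ln m_i(t).$$

*The values at 1 and 2.* Since $\mathbf E\,\Pi_{u_i}=m_i(1)\,\mathrm{Id}$, we have $G(1)=0$. Let $X_i$ exchange the two factors of $L^2(\Omega_i)\otimes L^2(\Omega_i)$. The standard fourth moment formula for the sphere is

$$\mathbf E\,[\Pi_{u_i}\otimes\Pi_{u_i}]=m_i(2)\,\frac{\mathrm{Id}+X_i}2 .$$

The tensor product of the operators $(\mathrm{Id}+X_i)/2$ is the average, over $S$, of the operator that exchanges the coordinates in $S$. Its quadratic form at $\psi\otimes\psi$ is $\beta(\psi)$, by Definition 3. Therefore $G(2)=-k$.

*The derivative.* Let $U$ have the bounded density $\nu_t=|F|^{2t}/Z(t)$. Then

$$H(U)=\ln Z(t)-t\,Z'(t)/Z(t).$$

Fix all factors but the $i$-th. Then $|F|$ is a constant multiple of $|\langle\chi,u_i\rangle|$ for some unit vector $\chi$, and the constant is nonzero $\nu_t$-almost surely. The conditional density of $U_i$ is therefore $|\langle\chi,u_i\rangle|^{2t}/m_i(t)$. Its entropy is the same for every $\chi$, so

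$$H(U_i\mid U_{-i})=\ln m_i(t)-t\,m_i'(t)/m_i(t).$$

Thus the dual total correlation of $\nu_t$ is exactly $D(t)=G(t)-tG'(t)$. Equivalently,

$$\frac d{dt}\,\frac{G(t)}t=-\frac{D(t)}{t^2},\qquad\text{and hence}\qquad\int_1^2\frac{D(t)}{t^2}\,dt=\frac k2 .$$

Since $D\ge0$, the ratio $G(t)/t$ is nonincreasing. Also $\int_{3/2}^2t^{-2}dt=1/6$. We may therefore fix $t\in[3/2,2]$ with

$$D(t)\le3k\qquad\text{and}\qquad G(t)/t\ge-k/2. \tag{5}$$

*The product operator.* Apply Lemma 6 to $\nu_t$ with $s=1/t\ge1/2$, and let $\pi=\prod_i\pi_i$ be the resulting density. Define positive semidefinite operators

$$M_i=m_i(t)^{-1/t}\;\mathbf E\big[\pi_i(u_i)^{1-1/t}\,\Pi_{u_i}\big].$$

Using $|F|^2=(Z(t)\nu_t)^{1/t}$ and (5), we get

$$\Big\langle\Big(\bigotimes_iM_i\Big)\psi,\psi\Big\rangle=e^{G(t)/t}\int\nu_t^s\pi^{1-s}\ \ge\ e^{-k/2}\,e^{-15k/2}=\beta(\psi)^8. \tag{6}$$

*The eigenvalues.* Since $\mathbf E\pi_i=1$, Hölder's inequality gives

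$$\mathbf E\big[\pi_i^{1-1/t}Y\big]\le(\mathbf EY^t)^{1/t}\qquad\text{for every }Y\ge0. \tag{7}$$

Taking $Y=|\langle\chi,u_i\rangle|^2$ shows that the largest eigenvalue $\lambda_1$ of $M_i$ is at most 1.

If the dimension is at least 2, let $\chi_1,\chi_2$ be orthonormal eigenvectors for the two largest eigenvalues $\lambda_1,\lambda_2$. Take $Y=|\langle\chi_1,u_i\rangle|^2+|\langle\chi_2,u_i\rangle|^2$. The projection of $u_i$ onto their span has a uniform direction in $\mathbb C^2$, independent of its length. So $|\langle\chi_1,u_i\rangle|^2/Y$ is uniform on $[0,1]$ and independent of $Y$, which gives $m_i(t)=\mathbf EY^t/(t+1)$. By (7),

$$2\lambda_2\le\lambda_1+\lambda_2\le(t+1)^{1/t}\le(5/2)^{2/3}<15/8 .$$

Let $\phi_i$ be a unit eigenvector for $\lambda_1$. Then $M_i\preceq N_i$, and the lemma follows from (6). □

It remains to show that, for a bounded function, the vectors $\phi_i$ may be replaced by their phases.

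**Proof of Theorem 5 :** Apply Lemma 7 to $f/\|f\|_2$. Since $\|f\|_2\le1$,

$$\Big\langle\Big(\bigotimes_iN_i\Big)f,f\Big\rangle\ge\|f\|_2^2\,\big(\beta/\|f\|_2^4\big)^8\ge\beta^8. \tag{8}$$

Write $\phi_i=|\phi_i|P_i$ with $|P_i|=1$. Put $P=\prod_iP_i$ and $\epsilon_i=1-(\mathbf E|\phi_i|)^2$.

Let $T$ contain each coordinate independently with probability $1/16$. The left side of (8) is the mean, over $T$, of

$$\Big\|\,\mathbf E_{x_T}\Big[f\prod_{i\in T}\bar\phi_i\Big]\Big\|_2^2 .$$

Because $|f|\le1$, this quantity is at most $\prod_{i\in T}(1-\epsilon_i)$. Hence $\beta^8\le\prod_i(1-\epsilon_i/16)$, and so

$$\prod_i(1+\epsilon_i/16)\le\beta^{-8}. \tag{9}$$

Take $v\in L^2(\Omega_i)$. Let $a$ and $b$ be the lengths of its components parallel and orthogonal to $P_i$. Since $\langle\phi_i,P_i\rangle=\sqrt{1-\epsilon_i}$, the Cauchy–Schwarz inequality gives

$$|\langle v,\phi_i\rangle|^2\le\big(\sqrt{1-\epsilon_i}\,a+\sqrt{\epsilon_i}\,b\big)^2\le(1+\epsilon_i)\big(a^2+b^2/2\big).$$

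With $\rho=31/32$, it follows that $\langle N_iv,v\rangle\le(1+\epsilon_i/16)(a^2+\rho b^2)$. In other words,

$$N_i\preceq(1+\epsilon_i/16)\,\big(\rho\,\mathrm{Id}+(1-\rho)\Pi_{P_i}\big).$$

The quadratic form of $\bigotimes_i(\rho\,\mathrm{Id}+(1-\rho)\Pi_{P_i})$ at $f$ is $Stab_\rho(f\bar P)$. Now (8) and (9) give $Stab_\rho(f\bar P)\ge\beta^{16}$.

Let $d=\lfloor32\ln(2\beta^{-16})\rfloor$, which is at most $512\ln(2/\beta)$. For $|T|>d$ we have $\rho^{|T|}\le\beta^{16}/2$. Therefore

$$\sum_{|T|\le d}\|(f\bar P)_T\|_2^2\ge\beta^{16}/2. \tag{10}$$

We take $Q$ to be the part of $f\bar P$ of degree at most $d$, normalized.

For the upper bound, let $P$ be any phase and let $g=f\bar P$. The functions $f$ and $g$ have the same singular values, and $\|\mathbf E[g\mid x_S]\|_2\le\sigma_{S,1}$. By (2), $Stab_{1/2}(g)\le\beta^{1/2}$. Finally, $\rho^{22}<1/2$ and $\sum_T\|g_T\|_2^2\le1$, so Jensen's inequality gives $Stab_\rho(g)^{22}\le Stab_{1/2}(g)$. □

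### 2.2 Inclusions

From now on $\Omega=\{0,1\}^n$. One direction is known [Hajnal 93], [Nisan 93]. We include a proof in the form that we need.

**Lemma 8** *(Gates are Sums of Rectangles)*
For every $S$, an $LT$ gate $g$ with arbitrary weights is a linear combination of $S$-rectangles whose coefficients have absolute sum at most $8n+9$. In particular,

$$|\langle f,g\rangle|\le(8n+9)\,disc_S(f).$$

For an $LTM$ gate with $q$ transitions, the same holds with $(q+1)(8n+9)$.

**Proof :** The gate outputs $-1$ exactly when $a(x_S)<b(x_{S^c})$, for suitable functions $a$ and $b$. Replace their values by their ranks in the combined list of values. These ranks have $n+1$ bits.

Split the event $a<b$ into $n+1$ events, according to the first bit in which the ranks differ. Each event is a union of rectangles with disjoint row sets and disjoint column sets, one rectangle for each common prefix. Give each prefix an independent random sign. The indicator of the event is then the mean of a product $a'(x_S)b'(x_{S^c})$, with $a',b'$ taking values in $\{-1,0,1\}$. Such a product is a signed sum of four rectangles. Since $g=1-2\cdot 1_{a<b}$, the total is at most $1+8(n+1)$.

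An $LTM$ gate is a signed sum of one $LT$ gate per transition and at most one constant gate. □

The other direction follows from Theorem 5.

**Theorem 9** *(Large Discrepancy implies a Correlated Gate)*
There is an absolute constant $C$ with the following property. Under any product distribution, every nonzero $f:\{0,1\}^n\to[-1,1]$ has a small $LT$ gate $g$ with

$$\langle f,g\rangle\ \ge\ n^{-C\ln(2/\beta(f))}\ \ge\ n^{-4C\ln(2/\delta(f))}.$$

**Proof :** Take $P$ and $d$ as in (10). Some $T$ with $|T|\le d$ has $\|(f\bar P)_T\|_2^2\ge\beta^{16}/(2(n+1)^d)$. The function $p=\mathbf E[f\bar P\mid x_T]$ is bounded by 1, and

$$\langle f\bar P,p\rangle=\|p\|_2^2\ge\|(f\bar P)_T\|_2^2 .$$

The ordinary Walsh expansion of $p$ has at most $2^d$ terms, with coefficients of modulus at most 1. A parity times $P$ is a phase. So for some $z_i$ of modulus 1, the correlation of $f$ with $\prod_iz_i^{x_i}$ has modulus at least

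$$\gamma=\frac{\beta^{16}}{2(2n+2)^d}.$$

Next we make the weights small. Let $\zeta=e^{\pi\mathrm i/n}$, and choose integers $a_i$ with $|z_i-\zeta^{a_i}|\le\pi/(2n)$. For $x_i\in\{0,1\}$,

$$z_i^{x_i}=\zeta^{a_ix_i}+(z_i-\zeta^{a_i})\,\frac{1-\zeta^{nx_i}}2 .$$

Multiplying these identities expresses the phase as a combination of the functions $\zeta^{w\cdot x}$, with $w\in\{0,\dots,2n-1\}^n$. The coefficients have absolute sum at most $(1+\pi/(2n))^n<5$. Hence $|\langle f,\zeta^{w\cdot x}\rangle|\ge\gamma/5$ for some such $w$.

Let $h(j)$ be the sign of $\mathbf E[f\,1_{w\cdot x=j}]$. Then

$$\langle f,h(w\cdot x)\rangle=\sum_j\big|\mathbf E[f\,1_{w\cdot x=j}]\big|\ge\gamma/5 .$$

Since $0\le w\cdot x<2n^2$, the $LTM$ gate $h(w\cdot x)$ is a sum of at most $2n^2$ small $LT$ gates. One of them has correlation at least $\gamma/(10n^2)$ with $f$. The bound on $d$ gives the first inequality, and (1) gives the second. □

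Together, Lemma 8 and Theorem 9 show that four conditions are equivalent for a family of Boolean functions under product distributions. In each of them, "large" means at least $2^{-\mathrm{polylog}(n)}$.

- The correlation with some small $LT$ gate is large.
- The correlation with some $LTM$ gate is large.
- The discrepancy is large under every split.
- The mean discrepancy under a random split is large.

### 2.3 Separation

The quasi-polynomial loss in Theorem 9 cannot be removed.

**Proposition 10** *(The Exponent is Optimal)*
Let $1\le k\le n$. Under the uniform distribution, some Boolean $f$ has $\delta(f)\ge2^{-k-3}$ and has correlation at most $4n\binom nk^{-1/2}$ with every $LT$ gate. For $8\le k\le\sqrt n$, this correlation is at most $n^{-k/12}$.

**Proof :** Put $N=\binom nk$. Take independent standard Gaussians $\xi_T$, and let

$$p(x)=N^{-1/2}\sum_{|T|=k}\xi_T\prod_{i\in T}(-1)^{x_i}.$$

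Let $\tilde p(x)$ be the point of $[-1,1]$ nearest to $p(x)$. Given $\xi$, choose the signs $f(x)$ independently, with means $\tilde p(x)$.

Fix a gate $g$. As a function of $\xi$, the quantity $\langle\tilde p,g\rangle$ is odd and $N^{-1/2}$-Lipschitz. By Gaussian concentration, its modulus exceeds $2n/\sqrt N$ with probability at most $2e^{-2n^2}$. Hoeffding's inequality gives the same bound for $\langle f-\tilde p,g\rangle$, because $2^n\ge N$. The required correlation bound thus fails for some gate with probability at most $4e^{-2n^2}2^{n^2}<1/4$.

Each $p(x)$ is a standard Gaussian, so integration by parts gives

$$\mathbf E\langle f,p\rangle=\Pr[|p(x)|<1]>2/3.$$

Let $W=\sum_{|T|=k}\|f_T\|_2^2$. We have $\langle f,p\rangle\le\sqrt W\,\|p\|_2$ and $\mathbf E\|p\|_2^2=1$, so $\mathbf EW>4/9$. As $W\le1$, the event $W\ge1/4$ has probability greater than $1/4$. Fix an $f$ satisfying both this event and the correlation bound.

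The sets on which $\mathbf E[f\mid x_S]$ is positive or negative are $S$-rectangles. Hence

$$2\,disc_S(f)\ge\|\mathbf E[f\mid x_S]\|_1\ge\|\mathbf E[f\mid x_S]\|_2^2 .$$

By (2), $2\delta(f)\ge2^{-k}W$. The last assertion follows from $N\ge(n/k)^k$. □

Independence of the inputs is also needed. The construction below adapts the use of codes in [Chattopadhyay 07].

**Proposition 11** *(General Distributions and Exact Computation)*
For all large $n$ there is a Boolean $f$ with the following properties.

(a) Under every split, and for every $0<\epsilon\le1/3$, it has a public-coin protocol with $O(\log(1/\epsilon))$ bits and error at most $\epsilon$ on each input.

(b) Under some non-product distribution, every split has discrepancy $\Omega(1)$, while every $LT$ gate has correlation $2^{-\Omega(n)}$ with $f$.

(c) Every $LT$ circuit computing $f$ exactly has $2^{\Omega(n)}$ gates.

**Proof :** Choose $M=\lfloor2^{n/10}\rfloor$ independent uniform strings. The probability that some five of them agree on a common set of at least $n/2$ coordinates is at most $2^nM^52^{-2n}<1$. So there is a set $\mathcal C$ of at least $M/4$ strings such that any assignment to at least half of the coordinates is consistent with at most four of them. Give $f$ random signs on $\mathcal C$, and the value 1 elsewhere.

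A player holding at least half of the input has at most four candidates in $\mathcal C$. The other player sends $\lceil\log_2(4/\epsilon)\rceil$ random parities of her bits. With probability at least $1-\epsilon$ these eliminate every wrong candidate, and the first player announces the value. This proves (a).

For (b), use the uniform distribution on $\mathcal C$. Fixing the coins in (a) gives a signed sum of $O(1)$ rectangles with correlation at least $1/3$ with $f$. So the discrepancy is $\Omega(1)$. By Hoeffding's inequality and a union bound, with high probability every gate has correlation at most $2n/\sqrt{|\mathcal C|}$.

Circuits with $s$ gates compute at most $2^{s(n+s)^2}$ functions, whereas $f$ is uniform among $2^{|\mathcal C|}$ functions. So (c) also holds with high probability. □

## 3 Applications

Theorem 9 finds one useful gate. By duality it also yields a whole layer of gates. The duality step is the usual converse of the discriminator lemma of [Hajnal 93], and the sampling step is Maurey's, as in [Barron 93].

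**Theorem 12** *(Approximation by One Layer)*
Fix a product distribution and a function $f:\{0,1\}^n\to[-1,1]$. Let $R\ge1$, $\epsilon\ge0$ and $0<\eta\le1/2$.

(a) Suppose there are real functions $f^S$, one for each split, with

$$\tau_S(f^S)\le R\quad\text{for all }S,\qquad\mathbf E_S\|f-f^S\|_1\le\epsilon. \tag{11}$$

Then there are small $LT$ gates $g_1,\dots,g_N$ and a number $B$, with $B,N\le n^{O(\log(R/\eta))}$, such that

$$\Big\|f-\frac BN\sum_jg_j\Big\|_1\le\epsilon+\eta .$$

(b) Conversely, suppose that $\|f-\sum_jc_jg_j\|_1\le\epsilon$, where the $g_j$ are $LTM$ gates with arbitrary weights and at most $q$ transitions. Then (11) holds whenever $R\ge(q+1)(8n+9)\sum_j|c_j|$.

**Proof :** Part (b) follows from Lemma 8, with $f^S=\sum_jc_jg_j$ for every $S$.

For (a), put $\beta_0=(\eta/(2R))^4$ and $B=n^{C\ln(2/\beta_0)}$. Let $K$ be the convex hull of the functions $Bg$, where $g$ is a small gate. By the minimax theorem,

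$$\min_{p\in K}\|f-p\|_1=\max_{e:\{0,1\}^n\to[-1,1]}\Big(\langle e,f\rangle-B\max_{g\text{ small}}\langle e,g\rangle\Big).$$

If $\beta(e)\ge\beta_0$, Theorem 9 makes the expression in parentheses at most 0. Otherwise we drop its second term, which is nonpositive, and use (1):

$$\langle e,f\rangle\le\mathbf E_S\|f-f^S\|_1+\mathbf E_S\big[\sigma_{S,1}(e)\,\tau_S(f^S)\big]\le\epsilon+R\beta_0^{1/4}=\epsilon+\eta/2 .$$

Thus some $p\in K$ is within $\epsilon+\eta/2$ of $f$.

Draw $N=\lceil4B^2/\eta^2\rceil$ gates independently, according to the convex coefficients of $p$. The expected value of $\|p-\frac BN\sum_jg_j\|_2^2$ is at most $B^2/N\le\eta^2/4$. Some draw therefore adds at most $\eta/2$ to the error. □

If $f$ is Boolean, then wherever $sgn(\sum_jg_j)$ differs from $f$, the approximation in (a) is off by at least 1. So the majority of the $N$ gates computes $f$ with probability at least $1-\epsilon-\eta$. The following examples hold under any product distribution. We use the convention that the transcript of a protocol determines its output.

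**Example 3** *(Protocols give Depth-Two Circuits)*
Suppose that a Boolean $f$ has a two-way randomized protocol with $c$ bits for each split. Suppose that the error, averaged over the split, the input and the coins, is at most $\epsilon$. The protocols for different splits may be unrelated.

Fix the best coins for each $S$, and let $f^S$ be the output. It is a signed sum of at most $2^c$ rectangles, and $\mathbf E_S\|f-f^S\|_1\le2\epsilon$. Hence a majority of

$$n^{O(c+\log(1/\eta))}$$

small $LT$ gates computes $f$ with probability at least $1-2\epsilon-\eta$. For fixed $\eta$, constant communication gives polynomial size, and polylogarithmic communication gives quasi-polynomial size. By Proposition 11, no such bound holds for exact computation.

**Example 4** *(Low Rank gives Depth-Two Circuits)*
Suppose that, on average over $S$, a Boolean $f$ is within $L^2$ distance $\epsilon$ of a function of rank at most $r$ across $S$. Let $f^S$ be the truncation of the singular value decomposition to $r$ terms. Then $\tau_S(f^S)\le\sqrt r$. A majority of $n^{O(\log(r/\eta))}$ small gates therefore computes $f$ with probability at least $1-\epsilon-\eta$. The entropy of [Bohossian 96] is an upper bound on all these ranks, so $r$ may in particular be taken to be the entropy, with $\epsilon=0$.

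**Example 5** *(One Hard Split makes a Random Split Hard)*
Suppose that a Boolean $f$ has $disc_{S_0}(f)\le2^{-m}$ for a single split $S_0$. Lemma 8 and Theorem 9 give

$$n^{-4C\ln(2/\delta(f))}\le(8n+9)\,2^{-m},$$

so $\ln(2/\delta(f))=\Omega(m/\log n)$. Protocols with $c$ bits and average error at most $1/3$ under a random split imply $2^c\delta(f)\ge1/3$. Thus $c\ge\Omega(m/\log n)-O(1)$. Every discrepancy lower bound under a product distribution on the bits therefore transfers, with a logarithmic loss, to the random partition model of [Chakrabarti 08].

## 4 Conclusions

For independent inputs, discrepancy accounts for all the limitations of a single threshold element as a predictor, up to quasi-polynomial bounds. In the same sense, the trace norm under a random split determines the output weight needed for approximation by one layer of $LTM$ elements. Both facts come from an inverse theorem for the swap norm with polynomial bounds and absolute constants.

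We leave two questions open: (i) whether polynomial rank under every split implies *exact* depth-two majority circuits of quasi-polynomial size, which Proposition 11 does not rule out, and (ii) whether the size in Example 3 can be reduced to a polynomial in $n$ and $2^c$, for fixed $\eta$. Proposition 10 shows only that the bound for a single gate cannot be improved in this way.
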